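# Mixed Poisson diffusion models through symmetry, and application to posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Poisson diffusion models generate samples by simulating a counting process. They rest on a theorem of Pellerin, Durmus, Berger and Barat: a multivariate mixed Poisson process is Markov, and its stochastic intensity is the Poisson denoiser. We give a short proof, in every dimension and for every target distribution with a finite first moment, in which no distribution is computed. The order of the past increments carries no information. On a fine enough grid, the current count determines these increments up to order. The Markov property and the intensity both follow from these two observations, as does the shift identity used for posterior sampling.

## 1 Introduction

A diffusion model observes a sample $X\sim\pi$ through noise, at every noise level. It can be used for generation when the evolution of the observation depends only on its current value, through a function that can be learned.

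For non-negative data, Pellerin et al. (2026) take as observation a Poisson process $\mathbf Z$ with random rate $X$. Their central result (their Theorem 2) is that $\mathbf Z$ is Markov and jumps at rate $\mathbb E[X\mid Z_t]$. Their samplers are built on it, including the posterior sampler that comes from their Theorem 3.

The substance of this result is that the path up to time $t$ says no more about $X$, or about the future, than $Z_t$ does. The proofs we know obtain this from an explicit distribution: the likelihood of the increments, their conditional law given $Z_t$, or a density with respect to a reference process. We show that none of these is needed.

This note makes two contributions:

- In Section 2, we derive the theorem from one symmetry lemma. The lemma replaces the likelihood calculation, the Bayes formula for the denoiser, and the separate verification of the Markov property.
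- In Section 3, we read off the shift identity for Poisson denoising from the same lemma.

All proofs are in Appendix A.

**Notation.** We write $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$ and $\mathbb N=\{0,1,\dots\}$. For a process $\mathbf Z=(Z_t)_{t\geqslant0}$, we set $\mathcal F_t=\sigma(Z_s,\ s\leqslant t)$ and denote left limits by $Z_{t-}$, with $Z_{0-}=0$. Martingales and predictability refer to $(\mathcal F_t)$. Functions are measurable, and identities between random variables hold almost surely. An expectation conditioned on a null event is set to $0$.

## 2 Mixed Poisson diffusion models

### 2.1 Markov property and intensity by symmetry

**Counting processes.** A *counting process* in $\mathbb N^d$ starts at $0$ and has, almost surely, right-continuous and piecewise constant paths. These paths make finitely many jumps in bounded time, each equal to one of $e_1,\dots,e_d$.

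The *compensator* of a counting process $\mathbf Z$ is the unique predictable, non-decreasing process $\mathbf\Lambda$, null at $0$, for which $\mathbf Z-\mathbf\Lambda$ is a local martingale. A non-negative predictable process $\boldsymbol\lambda$ with $\Lambda_t=\int_0^t\lambda_s\,\mathrm ds$ is a *stochastic intensity*.

**Mixed Poisson processes.** Throughout, $\pi$ is any probability distribution on $\mathbb R_+^d$ with a finite first moment. It may charge the boundary of the orthant.

**Definition 1.** Let $X\sim\pi$. We write $\mathbf Z\sim\mathrm{MPP}(\pi)$ when, given $X$, the coordinates of $\mathbf Z$ are independent Poisson processes with rates $X_1,\dots,X_d$. The **Poisson denoiser** is
$$K_t^\pi(z)=\mathbb E[X\mid Z_t=z],\qquad t\geqslant0,\ z\in\mathbb N^d.$$

**Theorem 1** (Pellerin et al., 2026, Theorem 2). *A process $\mathbf Z\sim\mathrm{MPP}(\pi)$ is a Markov counting process with compensator*
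$$\Lambda_t=\int_0^tK_s^\pi(Z_s)\,\mathrm ds$$
*and stochastic intensity $t\mapsto K_t^\pi(Z_{t-})$.*

Our proof uses two immediate consequences of Definition 1.

- **(P1)** $\mathbf Z$ is a counting process. Indeed, independent Poisson processes have no common jump, because their jump times have continuous laws.
- **(P2)** Given $X$, the increments of $\mathbf Z$ are independent and stationary, and $\mathbb E[Z_t-Z_s\mid X]=(t-s)X$.

From these we obtain the following lemma.

**Lemma 1.** *Let $t\geqslant0$ and let $W$ be an integrable function of $X$ and $(Z_u)_{u\geqslant t}$. Then $\mathbb E[W\mid\mathcal F_t]=\mathbb E[W\mid Z_t]$.*

When $W$ depends only on the future, this is the Markov property. When $W=X_i$, it identifies the jump rate of the $i$-th coordinate.

**Remark 1.** The proof of the lemma relies on the jumps having unit size, and this cannot be dropped. Let $X$ be uniform on $\{1,2\}$ and $Z_t=XN_t$, with $\mathbf N$ an independent unit-rate Poisson process. Then (P2) holds. However, on $\{Z_t=2\}$ the path reveals $X$, while the count does not.

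### 2.2 Related work and comparison with earlier proofs

**Comparison with earlier proofs.** In dimension one, Theorem 1 is classical (Grandell, 1997, Proposition 4.1). The multivariate jump rates also appear in Montanari (2023, Section 4.8). We know of three routes to the result.

The first is the *likelihood* route of Pellerin et al. (2026, Appendix B.2). They express the denoiser as a ratio of integrals by Bayes' rule. They then compute the finite-dimensional laws of $\mathbf Z$ given $X$ and match the two expressions. A further ratio of probabilities gives the Markov property.

The second is *thinning*: given $Z_t$, the earlier increments are multinomial, whatever the rate. See Schmidt (1996, Section 4.2) and Zocher (2006) for this multinomial property, and Kruse et al. (2026, Section 2.1) for its use in generative modeling. This is the shortest earlier route if the multinomial property, or the equivalent order statistics property, is taken as known. However, that property already contains the fact that the past is uninformative, and its usual proof is again a calculation with products of Poisson weights.

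The third is a *change of measure*. One computes the density relative to unit-rate Poisson processes and obtains the rates as ratios of this density at neighboring states (Kruse et al., 2026, Appendix C.1.2).

Each route determines a distribution and then inspects how it depends on the past or on the rate. The proof of Lemma 1 omits this step. It involves no Poisson weights, no Bayes formula and no reference measure, and it reads the same in every dimension and for vanishing rates. In exchange, it passes from grids to $\mathcal F_t$ by Lévy's upward theorem, where the first two routes need a monotone class argument.

**Related works.** That the number of successes summarizes an exchangeable binary sequence goes back to de Finetti (1937). In continuous time, it is classical that a simple point process with exchangeable increments on a bounded interval is a mixed binomial process; see Kallenberg (1975; 2005, Chapter 1). Lemma 1 belongs to this circle of ideas, and we do not claim its statement as new. Our contribution is to apply de Finetti's observation directly to a conditional expectation, so that no representation theorem is required. The final step, from $\mathbb E[X\mid\mathcal F_t]$ to the compensator, is the standard innovation argument (Brémaud, 1981), which Pellerin et al. also use.

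## 3 Poisson Bayesian inverse problems

**Poisson denoising.** Let $X\sim\pi$ and $a>0$. Given $X$, let $Y$ have independent Poisson coordinates with means $aX_i$. For $y$ with $\mathbb P(Y=y)>0$, denote by $\pi^y$ the law of $X$ given $Y=y$. Observing $Y$ amounts to observing $Z_a$, so a posterior sampler only has to let $\mathbf Z$ continue from state $y$ at time $a$.

**Theorem 2** (Pellerin et al., 2026, Theorem 3). *For $t>0$ and $z\in\mathbb N^d$, and also at the initial point $(t,z)=(0,0)$,*
$$K_t^{\pi^y}(z)=K_{t+a}^\pi(z+y).$$

**Remark 2.** Pellerin et al. also extend the denoiser to $z\in\mathbb R_+^d$, as the mean of the probability measure proportional to $\ell_{t,z}\,\pi$, where $\ell_{t,z}(x)=\prod_i\mathrm e^{-tx_i}x_i^{z_i}$. The identity holds for this extension because $\pi^y\propto\ell_{a,y}\,\pi$ and $\ell_{t,z}\,\ell_{a,y}=\ell_{t+a,z+y}$. That is their proof, and it is already short once the Bayes formula is available. Ours shows that the formula is not needed at the states the sampler visits.

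## 4 Conclusion

The Markov property of a mixed Poisson process, the form of its intensity and the posterior shift all come from the same two facts: its increments can be permuted, and its jumps have unit size. The laws of its paths never have to be written down.

## A Mixed Poisson processes: proofs

### A.1 Symmetry and intensity: proofs of Section 2.1

We use Lévy's upward theorem (Williams, 1991, Section 14.2): if $W$ is integrable and $(\mathcal G_n)$ is an increasing sequence of $\sigma$-algebras generating $\mathcal G$, then $\mathbb E[W\mid\mathcal G_n]\to\mathbb E[W\mid\mathcal G]$ almost surely.

**Lemma 1.** *Let $t\geqslant0$ and let $W$ be an integrable function of $X$ and $(Z_u)_{u\geqslant t}$. Then $\mathbb E[W\mid\mathcal F_t]=\mathbb E[W\mid Z_t]$.*

*Proof.* There is nothing to prove for $t=0$. For $t>0$, cut $(0,t]$ into $2^n$ cells of equal length, and let $\xi_n$ be the list of increments of $\mathbf Z$ over these cells. It takes countably many values $k$, and we set $f_n(k)=\mathbb E[W\mid\xi_n=k]$.

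*The order is irrelevant.* The variable $W$ is a function of $X$, of the sum $Z_t$ of the entries of $\xi_n$, and of the increments after time $t$. By (P2), given $X$, the entries of $\xi_n$ are i.i.d. and independent of these later increments. Permuting the entries therefore leaves the law of $(\xi_n,W)$ unchanged. Hence $f_n$ is symmetric.

*The count determines the rest.* Let $g_n(z)$ be the common value of $f_n$ on the lists that contain $z_i$ copies of $e_i$ for each $i$, and zeros elsewhere. If there is no such list, set $g_n(z)=0$. By (P1), almost surely, no cell contains two jumps once $n$ is large enough. Then $\xi_n$ is such a list with $z=Z_t$, so $f_n(\xi_n)=g_n(Z_t)$.

The $\sigma$-algebras $\sigma(\xi_n)$ increase and, by right-continuity, generate $\mathcal F_t$ up to null sets. Lévy's theorem gives
$$\mathbb E[W\mid\mathcal F_t]=\lim_nf_n(\xi_n)=\lim_ng_n(Z_t).$$
Thus $\mathbb E[W\mid\mathcal F_t]$ is a function of $Z_t$, and by the tower property it equals $\mathbb E[W\mid Z_t]$. ∎

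**Theorem 1.** *A process $\mathbf Z\sim\mathrm{MPP}(\pi)$ is a Markov counting process with compensator $\Lambda_t=\int_0^tK_s^\pi(Z_s)\,\mathrm ds$ and stochastic intensity $t\mapsto K_t^\pi(Z_{t-})$.*

*Proof.* Lemma 1, applied to bounded functions of $(Z_u)_{u\geqslant t}$, is the Markov property. Applied to the coordinates of $X$, it gives $\mathbb E[X\mid\mathcal F_u]=K_u^\pi(Z_u)$ for every $u\geqslant0$. The denoiser is measurable in $u$, because $\mathbb E[X\mathbf 1_{Z_u=z}]$ and $\mathbb P(Z_u=z)$ are right-continuous in $u$.

For $s\leqslant t$ and $A\in\mathcal F_s$, we use in turn (P2), the identity above and Tonelli's theorem:
$$\mathbb E[\mathbf 1_A(Z_t-Z_s)]=\int_s^t\mathbb E[\mathbf 1_AX]\,\mathrm du=\int_s^t\mathbb E[\mathbf 1_AK_u^\pi(Z_u)]\,\mathrm du=\mathbb E\Big[\mathbf 1_A\int_s^tK_u^\pi(Z_u)\,\mathrm du\Big].$$
All terms are finite since $X$ is integrable, so $\mathbf Z-\mathbf\Lambda$ is a martingale. Being right-continuous, it remains one under the usual augmentation of the filtration. The process $\mathbf\Lambda$ is adapted, continuous, non-decreasing and null at $0$, so it is the compensator.

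Finally, $K_u^\pi(Z_{u-})$ is predictable because $Z_{u-}$ is adapted and left-continuous. It differs from $K_u^\pi(Z_u)$ only at jump times, so its integral is also $\mathbf\Lambda$. ∎

### A.2 Poisson denoising: proof of Section 3

**Theorem 2.** *For $t>0$ and $z\in\mathbb N^d$, and also at $(t,z)=(0,0)$, we have $K_t^{\pi^y}(z)=K_{t+a}^\pi(z+y)$.*

*Proof.* We may take $Y=Z_a$. Given $X$, the process $(Z_{a+u}-Z_a)_{u\geqslant0}$ is Poisson with rate $X$ and independent of $Z_a$. Under $\mathbb P(\cdot\mid Z_a=y)$, it is therefore an $\mathrm{MPP}(\pi^y)$ with rate $X$. Hence
$$K_t^{\pi^y}(z)=\mathbb E[X\mid B],\qquad B=\{Z_a=y,\ Z_{a+t}=y+z\}\in\mathcal F_{a+t}.$$
By Lemma 1, $\mathbb E[X\mid\mathcal F_{a+t}]$ equals the constant $K_{a+t}^\pi(y+z)$ on $B$. This proves the claim when $\mathbb P(B)>0$, and in particular at $(0,0)$.

For $t>0$, each of the events $B$ and $\{Z_{a+t}=y+z\}$ has positive probability exactly when $\pi$ charges $\{x:\ x_i>0\text{ whenever }y_i+z_i>0\}$. So if $B$ is null, both sides are $0$ by convention. ∎
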